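# ON THE STEPS $t$ FOR WHICH THE ITERATES OF $I-t\nabla f$ CONVERGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a strongly convex function $f$ on $\mathbb R^d$ with Lipschitz gradient, let $G(f)$ be the set of $t>0$ for which the iterates of $I-t\nabla f$ converge from every starting point. For $d\ge2$ we find all the sets $G(f)$ that arise from even functions, and all that arise from arbitrary functions of condition number less than 3. They are the $G_\delta$ sets whose first omitted step and supremum satisfy a sharp cross-ratio inequality. In particular, for an even function a convergent step can always be halved, and the factor 2 is optimal. For arbitrary functions no factor independent of the dimension suffices.

*AMS Subject Classification:* 26B25, 47H10, 90C25

## 1. Introduction

Throughout, $f\colon\mathbb R^d\to\mathbb R$ is strongly convex and has a Lipschitz gradient. Let $m_0$ be the largest number for which $f-m_0\|x\|^2/2$ is convex, let $L_0$ be the least Lipschitz constant of $\nabla f$, and put $T_t=I-t\nabla f$. Janković and Jovanović [1] determined the set $K(f)$ of those $t>0$ for which $T_t$ is a contraction. It is always an interval. But successive approximations also converge when only a power of $T_t$ is a contraction, and in other cases too. This suggests the larger set

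$$G(f)=\{\,t>0\mid T_t^nx\text{ converges to the minimizer of }f\text{ for every }x\,\}.$$

We ask which sets of positive numbers have the form $G(f)$.

Fix $0<m<L$, and let $\mathcal F(m,L)$ be the class of functions with $m<m_0$ and $L_0<L$. Put $\alpha=2/L$ and $\beta=2/m$. For $G\subseteq(0,\infty)$ write

$$a=\inf\big((0,\infty)\setminus G\big),\qquad b=\sup G .$$

We call $G$ *admissible* if it is a $G_\delta$ set, $\alpha<a\le b<\beta$, and

$$\frac{(b-\alpha)(\beta-a)}{(a-\alpha)(\beta-b)}<2. \tag{1}$$

We prove that, for $d\ge2$, the admissible sets are exactly the sets $G(f)$ of the even functions in $\mathcal F(m,L)$. If $L\le3m$, they are exactly the sets $G(f)$ of all functions in that class. Thus (1) limits how far beyond the first failure a convergent step can lie, and within that limit every $G_\delta$ pattern occurs.

Three known results are needed.

**THEOREM A** ([1], Theorem 3). $K(f)=(0,2/L_0)$.

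**THEOREM B** (see [2]). *The conjugate $F=f^*$ is differentiable, $\nabla F=(\nabla f)^{-1}$, and*

$$\frac{\|h\|^2}{2L_0}\le F(g+h)-F(g)-\langle\nabla F(g),h\rangle\le\frac{\|h\|^2}{2m_0}. \tag{2}$$

*Conversely, a differentiable function satisfying (2) with positive constants $m',L'$ in place of $m_0,L_0$ is the conjugate of a function with $m_0\ge m'$ and $L_0\le L'$.*

**THEOREM C** ([3]; see [4], Theorem 3.4). *Let numbers $\omega(p)$ and vectors $v(p)$ be given on a subset of a Hilbert space, and let $k>0$. Suppose that for all $p,q$ in this subset*

$$\Big|\omega(q)-\omega(p)-\tfrac12\langle v(p)+v(q),q-p\rangle\Big|\le\frac k4\|p-q\|^2-\frac1{4k}\|v(p)-v(q)\|^2. \tag{3}$$

*Then $\omega$ extends to the whole space so that $\nabla\omega$ is $k$-Lipschitz and agrees with $v$ on the subset.*

Some of our devices also have precedents. Litman [5] describes orbits of period two of the gradient method as critical points, and so by a nonlinear eigenvalue equation. Energy functions that force period at most two are familiar from symmetric networks [6]. Cycles of first-order methods are obtained by interpolation in [7]. Other related results are discussed in Section 4.

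## 2. Properties of the set $G(f)$

In Lemma 1 and Theorem 1 we normalize $f$ so that its minimizer is $0$ and $f(0)=0$. Put

$$E(g)=F(g)+F(-g),\qquad \tau=\inf_{g\ne0}\frac{2E(g)}{\|g\|^2},$$

$$P(f)=\{\,t>0\mid\nabla E(g)=tg\text{ for some }g\neq0\,\}.$$

By (2), $2/L_0\le\tau\le2/m_0$. The set $P(f)$ is a countable union of compact sets, as one sees by restricting $g$ to the shells $1/n\le\|g\|\le n$.

The equation $\nabla E(g)=tg$ says that $T_t$ interchanges $\nabla F(g)$ and $\nabla F(-g)$. Conversely, the gradients at the two points of an orbit of period two are opposite. So $P(f)$ is the set of steps that have an orbit of period two. For even $f$, we have $t\in P(f)$ if and only if $\nabla f(x)=(2/t)x$ for some $x\ne0$.

**LEMMA 1.** *If $f$ is even, or if $L_0<3m_0$, then*

$$(0,\tau)\setminus P(f)\subseteq G(f)\subseteq(0,\tau]\setminus P(f). \tag{4}$$

*For even $f$, put $V(x)=\|x\|^2/t-f(x)$. If $V(x)<0$, the orbit of $x$ does not converge. If $t\notin P(f)$ and $V(x)\to\infty$ as $\|x\|\to\infty$, then $t\in G(f)$.*

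*Proof.* Let $f$ be even, and put $g=\nabla f(x)$ and $y=-T_tx$. Then $g=(x+y)/t$, so

$$f(y)\ge f(x)+\frac{\|y\|^2-\|x\|^2}{t}+\frac{m_0}2\|y-x\|^2 .$$

Hence $V(T_tx)=V(y)\le V(x)$. Equality forces $T_tx=-x$, and then $T_t^2x=x$. Since $E=2F$, conjugation shows that $f\le\|x\|^2/t$ holds everywhere exactly when $t\le\tau$.

Now let $L_0<3m_0$. By Theorem A we may assume $t\ge2/L_0$. In this case put $V(x)=E(g)-t\|g\|^2/2$, where $g=\nabla f(x)$. Write $x'=T_tx$, $g'=\nabla f(x')$ and $h=-g-g'$. By (2),

$$F(-g')-F(g)\le\langle x,h\rangle+\frac{\|h\|^2}{2m_0},\qquad F(g')-F(-g)\le-\langle x',h\rangle-\frac{\|h\|^2}{2L_0}.$$

Add these inequalities and use $x-x'=tg$ and $\|g'\|=\|g+h\|$. We obtain

$$V(x')\le V(x)-\frac12\Big(t+\frac1{L_0}-\frac1{m_0}\Big)\|h\|^2 .$$

The coefficient in parentheses is positive, and $h=0$ implies $T_t^2x=x$.

In both cases, then, $V$ is continuous, $V(0)=0$, and $V\circ T_t\le V$, with equality only at fixed points of $T_t^2$. If $t>\tau$, then $V$ is negative somewhere, and an orbit starting there cannot tend to $0$. If $t<\tau$, then $V\to\infty$ at infinity.

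Whenever $V\to\infty$ at infinity, every orbit is bounded, and each of its cluster points $z$ satisfies $V(T_tz)=V(z)$. Thus $T_t^2z=z$, and if $t\notin P(f)$ this gives $z=0$. Finally, $P(f)$ and $G(f)$ are clearly disjoint. ∎

**THEOREM 1.** *Let $f\in\mathcal F(m,L)$. If $f$ is even, or if $L\le3m$, then $G(f)$ is admissible.*

*Proof.* By (4), $G(f)$ is the $G_\delta$ set $(0,\tau)\setminus P(f)$ with at most one point added. Also

$$\alpha<2/L_0\le a\le b\le\tau\le2/m_0<\beta .$$

It remains to prove (1) when $a<b$. Choose $\alpha'\in(\alpha,2/L_0)$ and $\beta'\in(2/m_0,\beta)$, and put $D=\beta'-\alpha'$.

Let $t\in[a,b)$ lie outside $G(f)$. By (4), $\nabla E(g)=tg$ for some $g\neq0$. The function

$$h(s)=\frac{E(sg)}{\|g\|^2}-\frac{\alpha's^2}2$$

is convex, $h'$ is $D$-Lipschitz, and $h(0)=h'(0)=0$. Moreover $p:=h'(1)=t-\alpha'$ lies in $(0,D)$. On $[0,1]$ we have $h'(s)\le\min(Ds,p)$, so $h(1)\le p-p^2/(2D)$. At $s=1+p/D$ it follows that

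$$h(s)\le h(1)+p(s-1)+\frac D2(s-1)^2\le ps .$$

Therefore

$$b-\alpha'\le\tau-\alpha'\le\frac{2h(s)}{s^2}\le\frac{2Dp}{D+p},$$

which gives

$$\frac{b-\alpha'}{\beta'-b}\le\frac{2p}{D-p}=2\,\frac{t-\alpha'}{\beta'-t}.$$

Such $t$ can be taken arbitrarily close to $a$. So the cross-ratio in (1), formed with $\alpha',\beta'$, is at most 2. Since $a<b$, it decreases strictly when $\alpha',\beta'$ are replaced by $\alpha,\beta$. ∎

The left side of (1) is at least $b/a$, so Theorem 1 gives $b<2a$. Without its hypotheses, $b/a$ can grow linearly with the dimension.

**THEOREM 2.** *Let $n\ge3$ be odd and $4/(n+1)<t_0<4/(n-1)$. There are a strongly convex function $f$ on $\mathbb R^{n-1}$ with Lipschitz gradient and a number $k\in(0,1)$ such that $(2k,2)\subseteq G(f)$, while $T_{t_0}$ has an orbit of period $n$.*

*Proof.* We work in the hyperplane of $\mathbb R^n$ on which the coordinates sum to zero, with indices taken modulo $n$. Let $g_j$ be the orthogonal projection of the basis vector $e_j$ onto this hyperplane. Put

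$$c_l=\frac{n-1-2l}{2n}\quad(0\le l<n),\qquad x_j=t_0\sum_{l=0}^{n-1}c_le_{j+l},\qquad v_j=x_j-g_j .$$

Then $x_{j+1}=x_j-t_0g_j$, $\langle g_i,g_j\rangle=\delta_{ij}-1/n$ and $\langle x_j,g_{j+l}\rangle=t_0c_l$. For $i=j+l$ with $0<l<n$, we have $c_l+c_{n-l}=-1/n$, and hence

$$\|v_i-v_j\|^2=2-2t_0+t_0^2\,l(n-l)/n .$$

On the points $\pm g_j$ prescribe

$$v(\pm g_j)=v_j,\qquad \omega(\pm g_j)=\pm\tfrac12(t_0/2-1)(1-2/n).$$

We check that (3) holds strictly, with $k=1$, for every pair of distinct points.

For the pairs $g_j,g_i$ and $-g_j,-g_i$, the left side is $t_0|n-2l|/(2n)$ and the right side is $(2t_0-t_0^2l(n-l)/n)/4$. The strict inequality is equivalent to $t_0\max(l,n-l)<4$, which is true.

For the pair $-g_j,g_i$ with $i\ne j$, the left side is zero. Since $n$ is odd, $l(n-l)\le(n^2-1)/4$. So the right side multiplied by $4n$ is

$$2nt_0-4-t_0^2l(n-l)\ge\Big(\frac{n+1}2t_0-2\Big)\Big(2-\frac{n-1}2t_0\Big)>0 .$$

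For the pair $-g_j,g_j$, the two sides are $1-t_0/2$ and $1-1/n$, and $t_0>2/n$.

There are finitely many pairs, so (3) holds with some $k<1$. Extend $\omega$ by Theorem C and replace it by its odd part. This preserves the data and the Lipschitz bound. Let $f$ be the conjugate of $F(g)=\|g\|^2/2+\omega(g)$. By Theorem B, $m_0\ge1/(1+k)$ and $L_0\le1/(1-k)$. Since $\nabla f(x_j)=g_j$, the points $x_j$ form an orbit of $T_{t_0}$ of period $n$.

Let $2k<t<2$, and put $g=\nabla f(x)$ and $h=-\nabla f(T_tx)$. As $\nabla\omega$ is even, the equation $\nabla F(-h)=\nabla F(g)-tg$ becomes

$$(2-t)g=(g-h)-\big(\nabla\omega(g)-\nabla\omega(h)\big).$$

Hence $(2-t)\langle g,g-h\rangle\ge(1-k)\|g-h\|^2$ and $(2-t)\|g\|\le(1+k)\|g-h\|$. Consequently

$$\|h\|^2\le\|g\|^2-\Big(\frac{2(1-k)}{2-t}-1\Big)\Big(\frac{2-t}{1+k}\Big)^2\|g\|^2 .$$

The subtracted coefficient is positive, so the gradients tend to zero along every orbit. Thus $t\in G(f)$. ∎

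**NOTE.** In even dimension $d$, Theorem 2 makes $b/a$ larger than any given number below $d/2+1$. Inequality (1) can fail already in the plane. Take $n=3$, $t_0<4/3$ and $k<k'<1$, and put $m=1/(1+k')$ and $L=1/(1-k')$. The cross-ratio formed with $t_0$ and $2$ is $(2k'+2-t_0)/(2k'-2+t_0)>2$.

## 3. Functions with a prescribed set $G(f)$

In the plane we use polar coordinates $y=re(\theta)$, where $e(\theta)=(\cos\theta,\sin\theta)$. Put $y\times p=y_1p_2-y_2p_1$, so that $\partial_\theta\varphi=y\times\nabla\varphi$. A number $\lambda$ is a *multiplier* of a convex function $\varphi$ at $y\ne0$ if $\lambda y\in\partial\varphi(y)$.

**LEMMA 2.** *Let $1<\rho<2$. There are a quadratic form $Q$ on $\mathbb R^2$ and positive constants $R>1$, $c_1$, $c_2$ and $c_3<1$ with the following property. For every compact $A\subseteq[1,\rho]$ there is an even $C^\infty$ function $\varphi_A$ such that:*

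(i) *$c_1I\le\nabla^2\varphi_A\le c_2I$, $\varphi_A\le c_3\|y\|^2/2$, and $\varphi_A-Q$ is supported in $1/R<\|y\|<R$;*

(ii) *the set of multipliers $\lambda\ge1$ of $\varphi_A$ is exactly $A$;*

(iii) *each $\lambda\in A$ is a multiplier at a point $u$ such that $\partial_\theta\varphi_A\ge0$ near $u$ and $\langle\nabla^2\varphi_A(u)u,u\rangle<\|u\|^2$.*

*Proof. Step 1: a nonsmooth model.* Choose $c\in(\rho/2,1)$, $r_1\in(1,2c/\rho)$ and $r_2\in(2c,2)$. Take $\varepsilon\in(0,1)$ and $\delta\in(0,\pi/8)$ so small that $r':=1+\varepsilon+\sin^22\delta<r_1$. Define

$$\gamma(s)=\begin{cases}2,&0\le s\le2\delta,\\ 2\cos(s-2\delta),&2\delta\le s\le\pi/2,\end{cases}\qquad \Gamma=\{\gamma(s)e(s)\mid\delta\le s\le\pi/2\}.$$

The function $\gamma$ is positive, nonincreasing and of class $C^1$. Put

$$q(y)=\frac{\varepsilon y_1^2+y_2^2}2,\qquad \ell_p(y)=\langle p,y\rangle-\frac{\|p\|^2}2,$$

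$$\varphi_0=c\max\Big\{q,\ \max_{p\in\Gamma\cup(-\Gamma)}\ell_p\Big\}.$$

Then $\varphi_0$ is even and convex, and $\varphi_0\le c\|y\|^2/2$. It equals $cq$ for small and for large $\|y\|$. Its subdifferential at $y$ is $c$ times the convex hull of the gradients of the *active* functions, those that attain the maximum at $y$. If $\ell_p$ is active at $y$, then $\ell_p(y)\ge q(y)$, that is,

$$\|y-p\|^2\le(1-\varepsilon)y_1^2. \tag{5}$$

In particular $p\in\Gamma$ when $y_1>0$.

Let $U=\{re(\theta)\mid0<\theta<\pi/2,\ 0<r<\gamma(\theta)\}$. We claim that

$$\begin{gathered}\varphi_0\text{ is nondecreasing in }\theta\text{ on }U,\\ \text{and its multipliers outside }U\cup(-U)\text{ are at most }c.\end{gathered} \tag{6}$$

By symmetry it suffices to consider $y_1\ge0$.

If $y_1=0$, all active gradients equal $y$, by (5).

If $y_1>0\ge y_2$, then $\nabla q(y)$ has second coordinate $y_2$, while every $p\in\Gamma$ has $p_2>0$. Comparing second coordinates, we see that a multiplier is at most $c$ when $y_2<0$. When $y_2=0$, only $q$ can contribute, and the multiplier is $c\varepsilon$.

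Now let $y=re(\theta)$ with $0<\theta<\pi/2$, and let $\ell_p$ be active, where $p=\gamma(s)e(s)$. The derivative of $\ell_p(y)$ with respect to $s$ is

$$\gamma'(s)\big(r\cos(\theta-s)-\gamma(s)\big)+r\gamma(s)\sin(\theta-s).$$

It is positive if $s<\theta$ and $\gamma(s)\ge r$, which would contradict maximality. Thus $s<\theta$ implies $\gamma(\theta)\le\gamma(s)<r$.

If $y\in U$, it follows that $s\ge\theta$, so $y\times p\ge0$. Also $y\times\nabla q=(1-\varepsilon)y_1y_2>0$. This gives the monotonicity. If $r\ge\gamma(\theta)$, then $\|p\|\le r$ whether $s<\theta$ or $s\ge\theta$, and $\|\nabla q(y)\|\le r$. Multipliers at $y$ are then at most $c$. This proves (6).

Next, on the set $W=\{\delta<\theta<2\delta,\ r'<r<2\}\subseteq U$ we have

$$\varphi_0=c(2r-2). \tag{7}$$

Indeed, $q\le2(r'-1)<2r-2$ there. For $s\le2\delta$ we have $\ell_p\le2r-2$, with equality at $s=\theta$. For $s>2\delta$ we have $\cos(s-\theta)\le\cos(s-2\delta)$, so $\ell_p\le(2r-2)\cos^2(s-2\delta)$.

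Let $Z$ be the set of points at which $\varphi_0$ has a multiplier $\lambda\ge1$. It lies in an annulus. It is closed, because $\partial\varphi_0$ is locally bounded and has closed graph. By (6), $Z\subseteq U\cup(-U)$. Put $\theta_0=3\delta/2$ and

$$\Sigma=\{re(\theta_0)\mid r_1\le r\le r_2\}\subseteq W.$$

Choose an open set $U'\supseteq(Z\cap U)\cup\Sigma$ whose closure is a compact subset of $U$.

*Step 2: smoothing.* Identify $\mathbb R^2$ with $\mathbb C$. For $0<\eta<1/2$, let $\sigma$ be a smooth probability density supported in $|z-1|<\eta$, and put

$$\varphi_1(y)=\int|z|^{-2}\varphi_0(zy)\,\sigma(z)\,dz+\frac\eta2\|y\|^2,$$

where $dz$ is area measure. The substitution $z\mapsto zy$ shows that $\varphi_1$ is smooth for $y\neq0$. Outside an annulus that does not depend on $\eta$, it equals a quadratic form $Q$. It is even, its Hessian is bounded and at least $\eta I$, and $\varphi_1\le(c+\eta)\|y\|^2/2$. As $\eta\to0$, it tends to $\varphi_0$ locally uniformly.

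For small $\eta$ we have $c+\eta<1$, and the following three statements hold.

(a) *$\varphi_1$ has no multiplier $\lambda\ge1$ outside $U'\cup(-U')$.* The form $Q$ has none. If (a) failed along a sequence $\eta\to0$, the offending points would stay in a fixed annulus, and their multipliers would be bounded. Passing to the limit in the gradient inequality would give a point of $Z$ outside $U'\cup(-U')$.

(b) *$\partial_\theta\varphi_1\ge0$ on $U'$.* This follows from (6), since $zU'\subseteq U$ for $|z-1|<\eta$.

(c) *Near $\Sigma$, $\varphi_1$ is radial, $\partial_r^2\varphi_1=\eta$, and the multipliers on $\Sigma$ cover $[1,\rho]$.* By (7), near $\Sigma$ we have $\varphi_1=2c\kappa r+\eta r^2/2+\mathrm{const}$, where $\kappa=\int|z|^{-1}\sigma(z)\,dz\to1$. The multiplier is $\lambda(r)=2c\kappa/r+\eta$. For small $\eta$, $\lambda(r_1)>\rho$ and $\lambda(r_2)<1$.

Fix such an $\eta$. Fix also $\chi\in C_c^\infty(U)$ with $\chi=1$ on $U'$. Choose $R$ so that the annulus in (i) contains the supports of $\chi$ and $\varphi_1-Q$.

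*Step 3: selecting the multipliers.* Let $B=\{y\in\Sigma\mid\lambda(\|y\|)\in A\}$. This set is compact, so it is the zero set of some $C^\infty$ function $w\ge0$. On $U$ put

$$\zeta(re(\theta))=\chi(re(\theta))\int_{\theta_0}^{\theta}w(re(s))\,ds .$$

Extend $\zeta$ to an even function that vanishes outside $U\cup(-U)$, and let $\varphi_A=\varphi_1+\varepsilon'\zeta$.

For small $\varepsilon'>0$, (i) holds with $c_1=\eta/2$, $c_2=1+\sup\|\nabla^2\varphi_1\|$ and any fixed $c_3\in(c+\eta,1)$. Property (a) also persists. Indeed, on the compact set $\operatorname{supp}\chi\setminus U'$, the distance from $\nabla\varphi_1(y)$ to the half-line $\{\lambda y\mid\lambda\ge1\}$ has a positive lower bound.

On $U'$ we have $\partial_\theta\varphi_A\ge\varepsilon'w\ge0$, so multipliers in $U'$ occur only at points of $B$. At those points $\partial_\theta\varphi_A=0$. The radial derivatives there are those of $\varphi_1$, because $\zeta$ vanishes on the ray $\theta=\theta_0$. Now (c) gives (ii) and (iii). ∎

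**THEOREM 3.** *Let $d\ge2$ and let $G$ be admissible. There is an even $C^\infty$ function $f\in\mathcal F(m,L)$ on $\mathbb R^d$ with $G(f)=G$. It can be chosen so that, for every positive $t\notin G$, convergence fails on a nonempty open set of starting points.*

*Proof.* First let $d=2$. Put

$$\nu(t)=\frac{2-mt}{Lt-2}\quad(\alpha<t<\beta),\qquad\Lambda(s)=\frac{m+Ls}{1+s}\quad(s>0).$$

Then $\nu$ is positive and decreasing, $\Lambda$ increases from $m$ to $L$, and $\Lambda(\nu(t))=2/t$. The left side of (1) equals $\nu(a)/\nu(b)$. So for some $\rho\in(1,2)$,

$$N:=\{\nu(t)/\nu(b)\mid t\in[a,b]\setminus G\}\subseteq[1,\rho].$$

Since $G$ is a $G_\delta$ set, $N$ is a union of compact sets $A_1,A_2,\dots$. If $N$ is compact, we use only the single set $A_1=N$.

Apply Lemma 2, and let $\mu\le c_3$ be the largest eigenvalue of $\nabla^2Q$. Choose $\xi(r)$, a smooth function of $r^2$, such that

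$$\xi(0)=1,\qquad 0\le\xi(r)<1\ \ (r>0),\qquad \xi(r)=0\ \ (r\ge1),\qquad|r\xi'(r)|\le c_1/2 .$$

This is possible because $\int_0^1dr/r$ diverges. Put

$$\varphi(y)=Q(y)+(1-\mu)\int_0^{\|y\|}r\xi(r)\,dr+\sum_{j\ge1}R^{4j}(\varphi_{A_j}-Q)(y/R^{2j}).$$

The terms of the sum are supported in disjoint annuli outside the unit disc, where the integral term is constant. So $\varphi$ is even and smooth, its Hessian is bounded and at least $c_1I/2$, and $\varphi\le c_3\|y\|^2/2+\mathrm{const}$.

The largest eigenvalue of $\nabla^2\varphi(0)$ is 1, but for $0<\|y\|\le1$ we have

$$\langle\nabla\varphi(y),y\rangle\le\big(\mu+(1-\mu)\xi(\|y\|)\big)\|y\|^2<\|y\|^2 .$$

Hence the set of multipliers $\lambda\ge1$ of $\varphi$ is exactly $N$.

Define

$$f(x)=\frac m2\|x\|^2+(L-m)\min_u\Big\{\nu(b)\varphi(u)+\frac12\|x-u\|^2\Big\}.$$

With $p=\nu(b)\nabla\varphi(u)$, the map $u\mapsto x=u+p$ is a $C^\infty$ diffeomorphism of the plane, and

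$$\nabla f(x)=mu+Lp,\qquad\nabla^2f(x)=\Lambda\big(\nu(b)\nabla^2\varphi(u)\big). \tag{8}$$

Here $\Lambda$ is applied to a symmetric matrix through its eigenvalues. Thus $f$ is even and smooth, $f(0)=0$, and $f\in\mathcal F(m,L)$. Also

$$f(x)\le\Lambda(c_3\nu(b))\frac{\|x\|^2}2+\mathrm{const},\qquad\Lambda(c_3\nu(b))<\frac2b. \tag{9}$$

We now determine $G(f)$.

If $t\le\alpha$, then $t\in G$, and $t\in G(f)$ by Theorem A.

If $t>b$, then $t\notin G$. The matrix $\nabla^2f(0)$ has the eigenvalue $2/b>2/t$, so $f(x)>\|x\|^2/t$ on a nonempty open set. By Lemma 1, no orbit starting in that set converges.

If $\alpha<t\le b$, then by (9) and Lemma 1, $t\in G(f)$ exactly when $t\notin P(f)$. By (8), the equation $\nabla f(x)=(2/t)x$ is equivalent to $p=\nu(t)u$. So $t\in P(f)$ if and only if $\nu(t)/\nu(b)\in N$, that is, if and only if $t\notin G$.

Therefore $G(f)=G$.

It remains to find an open set of nonconvergent orbits for $t\in[a,b]\setminus G$. Put $\lambda=\nu(t)/\nu(b)$, and let $u_0$ be the point given by (iii), rescaled into its annulus. The function $y\times\nabla\varphi(y)$ has a local minimum at $u_0$. Its differential therefore vanishes there, which means

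$$u_0\times\big(\nabla^2\varphi(u_0)-\lambda I\big)v=0\quad\text{for all }v .$$

So the symmetric matrix $\nabla^2\varphi(u_0)$ has the eigenvalue $\lambda$ on $u_0^\perp$. By (iii), its eigenvalue on $u_0$ is less than $1\le\lambda$.

Let $S=-T_t$ and $x_0=(1+\nu(t))u_0$. Then $Sx_0=x_0$. By (8), $DS(x_0)$ has the eigenvalue 1 in the angular direction and an eigenvalue $k\in(-1,1)$ in the radial direction. Near $x_0$ we also have

$$x\times Sx=t(L-m)\,u\times p\ge0 .$$

Use the coordinates $s=\|x\|-\|x_0\|$ and $v=\arg x_0-\arg x$, and let $s',v'$ be the coordinates of $Sx$. By the last inequality and Taylor's formula, there is a constant $C$ such that, for $|s|\le v$ and $v$ small,

$$v-Cv^2\le v'\le v,\qquad|s'|\le|k|v+Cv^2 .$$

So for small $v_0>0$, the map $S$ sends the triangle $|s|\le v\le v_0$ into itself. Since $T_t^n=(-1)^nS^n$, orbits starting in this triangle stay away from $0$.

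For $d>2$, add the term $m'\|z\|^2/2$ in the remaining variables $z$, where $m<m'<2/b$. For $t\le b$ the iteration is a contraction in $z$, so all the assertions persist. ∎

**EXAMPLE.** Let $L/m>1$ be as close to 1 as we wish, and choose $\alpha<a<b<\beta$ satisfying (1). The set $(0,a)\cup([a,b]\setminus\mathbb Q)$ is admissible. So for some $C^\infty$ function in $\mathcal F(m,L)$ on the plane, every irrational step in $[a,b]$ gives convergence from all starting points, while every rational step in $[a,b]$ fails on an open set.

**NOTE.** The condition $d\ge2$ is necessary, for a reason close to Coppel's theorem [8]. Let $d=1$. If $E'(g)>tg$ for all $g>0$, then $|f'|$ decreases strictly along nonconstant orbits, and $t\in G(f)$. Otherwise, either $t\in P(f)$, or $E'(g)<tg$ for all $g>0$ and $|f'|$ increases along nonconstant orbits. Hence $G(f)$ is an interval.

## 4. Method of contractible mappings

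**THEOREM 4.** *Let $d\ge2$ and $G\subseteq(0,\infty)$.*

1. *$G=G(f)$ for some even $f\in\mathcal F(m,L)$ if and only if $G$ is admissible. If $L\le3m$, the word "even" may be omitted.*
2. *$G=G(f)$ for some even strongly convex $f$ with Lipschitz gradient if and only if $G$ is a $G_\delta$ set with $0<a\le b<2a$. In particular, for such $f$, $t\in G(f)$ implies $(0,t/2]\subseteq G(f)$, and $1/2$ cannot be replaced by a larger constant.*
3. *If $G$ is admissible and open, there is an even $C^\infty$ function $f\in\mathcal F(m,L)$ for which some power of $T_t$ is a contraction exactly when $t\in G$.*

*Proof.* The first assertion combines Theorems 1 and 3. The second follows from the first, because the left side of (1) is at least $b/a$ and tends to $b/a$ as $m\to0$ and $L\to\infty$.

For the third, take the function of Theorem 3. The extra variables are contracted for $t\le b$, so we may assume $d=2$. If a power of $T_t$ is a contraction, then $t\in G(f)=G$ by Banach's theorem.

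Conversely, let $t\in G$. Since $G$ is open, $t<b$ and $N$ is compact. The sum defining $\varphi$ thus has one term. So outside a closed disc $D_1$ the Hessian of $f$ is constant, with eigenvalues in $(m,2/b)$. The eigenvalues of $\nabla^2f(0)$ lie in $(m,2/b]$. Hence, for some $k<1$, we have $\|DT_t\|\le k$ outside $D_1$ and on a small open disc $D_0$ centred at $0$.

The map $T_t$ sends $D_0$ into itself, and every orbit enters $D_0$. By compactness, $T_t^{n_0}(D_1)\subseteq D_0$ for some $n_0$. Every orbit therefore has at most $n_0$ terms in $D_1\setminus D_0$. With $M=\max(1,\sup\|DT_t\|)$, the chain rule gives $\|DT_t^n\|\le M^{n_0}k^{n-n_0}$ for $n\ge n_0$. This is less than 1 for large $n$. ∎

Thus the interval found in [1] can become a set as irregular as an interval with a Cantor set of positive measure removed, once powers of the operator are allowed.

For steps below $2/L_0$, exact worst-case rates are given in [9]. For convex functions satisfying only $f-\min f\le\lambda\|x-x_*\|^2/2$, where $x_*$ is the minimizer, the averaged iterates converge in value at the step $1/\lambda$ [10]. That is half the step $2/\lambda$ suggested by the quadratic bound, and it is the closest precedent we know for the factor 2 above. In [11] it is shown, for logistic regression, that cycles can occur at steps for which the minimizer is locally stable. These results concern a range of steps that is safe for a whole class, or a single step at which an example fails. Theorem 4 describes the entire set of convergent steps of one function.

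Fractal boundaries between steps with bounded and with divergent orbits were observed numerically in [12] and [13]. In the examples of [13] they appear only when convexity is lost. For convergence from every starting point, which is a different criterion, Theorem 3 shows that neither smoothness, nor strong convexity, nor a condition number close to 1 rules out such irregularity.

We have not determined the largest ratio $L/m$ for which evenness can be omitted in Theorem 4. Nor do we know whether, for general $f$, the ratio $b/a$ is bounded in each fixed dimension $d\ge2$.

## REFERENCES

[**1**] V. Janković, M. Jovanović, *On contractibility of the operator $I-t\nabla f$*, Mat. Vesnik **49** (1997), 245–248.

[**2**] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

[**3**] J. C. Wells, *Differentiable functions on Banach spaces with Lipschitz derivatives*, J. Differential Geom. **8** (1973), 135–152.

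[**4**] D. Azagra, E. Le Gruyer, C. Mudarra, *Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces*, arXiv:1706.02235.

[**5**] E. Litman, *The origin of edge of stability*, arXiv:2604.20446.

[**6**] C. M. Marcus, R. M. Westervelt, *Dynamics of iterated-map neural networks*, Phys. Rev. A **40** (1989), 501–504.

[**7**] B. Goujaud, A. Dieuleveut, A. Taylor, *Counter-examples in first-order optimization: a constructive approach*, IEEE Control Syst. Lett. **7** (2023).

[**8**] W. A. Coppel, *The solution of equations by iteration*, Proc. Cambridge Philos. Soc. **51** (1955), 41–43.

[**9**] T. Rotaru, F. Glineur, P. Patrinos, *Exact worst-case convergence rates of gradient descent: a complete analysis for all constant stepsizes over nonconvex and convex functions*, arXiv:2406.17506.

[**10**] B. Goujaud, A. Taylor, A. Dieuleveut, *Optimal first-order methods for convex functions with a quadratic upper bound*, arXiv:2205.15033.

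[**11**] S. Y. Meng, A. Orvieto, D. Y. Cao, C. De Sa, *Gradient descent on logistic regression with non-separable data and large step sizes*, arXiv:2406.05033.

[**12**] J. Sohl-Dickstein, *The boundary of neural network trainability is fractal*, arXiv:2402.06184.

[**13**] Y. Liu, *Complex fractal trainability boundary can arise from trivial non-convexity*, arXiv:2406.13971.
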